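# Minimax entry-wise covariance estimation from randomly sub-sampled variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimation of an $n\times n$ covariance matrix from $T$ samples whose $i$-th coordinate is revealed with probability $p_i$. Pavez and Ortega bounded the entry-wise $\ell_q$ error of the inverse probability weighted estimator when the coordinates are sub-Gaussian. Under the same assumptions, we determine the minimax error up to logarithmic factors, for every $q\in[1,\infty]$, every sample size, and arbitrary probabilities and sub-Gaussian norms. One estimator attains all these rates, and it can beat inverse probability weighting by a polynomial factor. For unit scales, $p_i=p$, $n\ge T$ and $q<4$, the error per entry is $(pT)^{-1/2}$ up to logarithms. The weighted estimator has error $(p^2T)^{-1/2}$, and the earlier bound was $(p^4T)^{-1/2}$. For unit scales and $q\le2$ we remove the logarithms by semidefinite programming, and prove a matching lower bound for adaptive sampling.

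## 1. Introduction

Let $\mathbf x\in\mathbb R^n$ have mean zero and covariance $\mathbf\Sigma$. We observe $T$ independent copies of $\mathbf y=(\delta_1x_1,\dots,\delta_nx_n)^\top$. The $\delta_i$ are independent Bernoulli variables with known means $p_i>0$, independent of $\mathbf x$. This model covers both accidental loss of data and deliberate sub-sampling under a budget.

Pavez and Ortega [1] estimate $\Sigma_{ij}$ from the roughly $Tp_ip_j$ samples that contain both $x_i$ and $x_j$. Their main theorem bounds the error in entry-wise $\ell_q$ norm, and they use it to choose the $p_i$. This leaves open how small the error can be.

We show that the pair counts $Tp_ip_j$ do not determine the answer, even when $\mathbf\Sigma$ is neither sparse nor of low rank. The reason is that the signed averages of the variables fall into only $\exp(O(\varepsilon^{-2}\log n))$ groups at resolution $\varepsilon$. These groups can be found from incomplete data, and estimating one covariance per group constrains a whole row of $\mathbf\Sigma$. In particular, accurate estimation is possible when most pairs of variables are never seen together.

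Section 2 discusses earlier work and Section 3 defines the estimator. Section 4 states the main upper and lower bounds, and Section 5 treats sampling under a budget. Section 6 contains the proofs and Section 7 concludes.

## 2. Related work

Most work since [1] concerns the spectral norm [2, 4, 5], following Lounici [3] and, for structured matrices, Cai and Zhang [6]. For $p_i=p$, the sample size required in [2–5] is proportional to $p^{-2}$. Lounici also bounds the Frobenius error of a penalized estimator. For the all-ones matrix, that bound is of order $n\sqrt{\log n}/(p\sqrt T)$ whenever it is nontrivial. The lower bound in [3] concerns a different class, defined by an effective rank $r$, and assumes $T\ge r^2/p^2$. In the maximum norm, the rate $\sqrt{\log n/(p^2T)}$ is known [7], and Park, Wang and Lim [8] treat dependent missingness. For unit variances, none of these bounds gives a worst-case error per entry of smaller order than $\min\{1,(p^2T)^{-1/2}\}$.

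The closest work in which unobserved pairs are recovered is on one-sided matrix completion. Cao, Liang and Valiant [9] observe two entries per sample of a bounded data matrix of rank $r$, and estimate its Gram matrix with mean squared error $O(rn\log n/T)$. Zhang et al. [10] allow more entries per sample. We assume nothing about rank, allow unequal probabilities and scales, and treat every $q$.

Our tools include Maurey's empirical method [11], minimum distance estimation in the style of Yatracos [12], and Assouad's method [17]. Grouping by an estimated distance appears in graphon estimation [13], and splitting a Bernoulli mask is standard in matrix recovery [14]. The use of Grothendieck's inequality in Theorem 3 follows [15, 16].

## 3. Problem formulation

### 3.1 Notation

We write $\|\cdot\|_q$ for the entry-wise $\ell_q$ norm, $\|\cdot\|$ for the Euclidean or spectral norm, and
$$\|z\|_{\psi_\alpha}=\inf\{u>0:\mathbb E e^{|z/u|^\alpha}\le2\}.$$
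The map $\operatorname{clip}(\cdot,b)$ projects each coordinate onto $[-b,b]$. The letters $c,C,C_1,C_2$ denote positive universal constants. Throughout, $n\ge2$, $\eta>1$ and $\ell=\log(2nT\eta)$. Set
$$\xi_{ii}=p_i,\qquad \xi_{ij}=p_ip_j\ \ (i\ne j),\qquad \nu_{ij}=\min(p_i,p_j).$$
Let $\bar p_i$ be the largest power of two not exceeding $p_i$. A *class* $J$ is the set of all indices sharing one value $\bar p_J$ of $\bar p_i$.

### 3.2 Inverse probability weighting

The estimator of [1] is $\widehat\Sigma_{ij}=(T\xi_{ij})^{-1}\sum_k y_i^{(k)}y_j^{(k)}$. Theorem 1 of [1] states that, with probability at least $1-2/\eta$,
$$\|\widehat{\mathbf\Sigma}-\mathbf\Sigma\|_q\le C\|\mathbf H\|_q\max\Big\{\sqrt{\tfrac{\log(n^2\eta)}T},\tfrac{\log(n^2\eta)}T\Big\},\qquad h_{ij}=\frac{\|x_ix_j\|_{\psi_1}}{\xi_{ij}}.\tag1$$
There is a limit to what a sharper analysis of this estimator can give. For $p_i=p$ and any Gaussian vector with unit variances,
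$$\mathbb E(\widehat\Sigma_{ij}-\Sigma_{ij})^2=\frac1T\Big(\frac{1+2\Sigma_{ij}^2}{p^2}-\Sigma_{ij}^2\Big)\ge\frac1{p^2T}\qquad(i\ne j).\tag2$$

### 3.3 Estimation through signed averages

Put $\pi_i=\bar p_i/5$.

**Lemma 1.** *From the observations and auxiliary randomness one can generate $\delta^a_{ik}x_i^{(k)}$ for $a=0,\dots,4$, where the $\delta^a_{ik}$ are independent Bernoulli$(\pi_i)$ variables, independent of the $\mathbf x^{(k)}$.*

*Proof.* Let $\beta\in\{0,1\}^5$ have independent Bernoulli$(\pi_i)$ entries, so that $\mathbb P(\beta\ne0)\le p_i$. Independently for each $(i,k)$, draw $\chi$ with $\mathbb P(\chi=b)=\mathbb P(\beta=b)/p_i$ for $b\ne0$, putting the remaining mass at $0$. Then $\delta_i^{(k)}\chi$ has the law of $\beta$. Output $y_i^{(k)}\chi$. ∎

Consider a triple $(i,J,s)$, where $i$ is an index, $J$ is a class and $1\le s\le|J|$. Define
$$\pi=\bar p_J/5,\quad \kappa=s\pi,\quad \pi_*=\min(\pi_i,\pi),\quad \varepsilon=\varepsilon(i,J,s)=\ell\big[(T\pi_*)^{-1/2}+(T\pi_*\kappa)^{-1/4}\big].$$
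The triple is *admissible* if $\varepsilon\le1$. Let $\mathcal U$ be the set of vectors in $\mathbb R^n$ with exactly $s$ nonzero entries, all located in $J$ and equal to $\pm1/s$.

**Algorithm 1.** The constants $C_1,C_2$ are those of Lemmas 2 and 3 below.

1. Let $B_i=\max_k\delta^0_{ik}|x_i^{(k)}|$ and $Z_{ik}=\operatorname{clip}(x_i^{(k)},B_i)/B_i$, with $0/0=0$. The matrix $\mathbf Z$ is not observed, but $\mathbf Z^a=(\delta^a_{ik}Z_{ik}/\pi_i)$ is computable for $a=1,\dots,4$.

2. For each admissible triple and $\mathbf u,\mathbf v\in\mathcal U$, set $\mathbf f^a(\mathbf u)=\operatorname{clip}((\mathbf Z^a)^\top\mathbf u,\,2+3\ell/\kappa)$ and
$$\hat d(\mathbf u,\mathbf v)^2=\max\big\{0,\ T^{-1}\langle\mathbf f^1(\mathbf u)-\mathbf f^1(\mathbf v),\,\mathbf f^2(\mathbf u)-\mathbf f^2(\mathbf v)\rangle\big\}.$$

3. Using only $\hat d$, choose a maximal $\mathcal N\subset\mathcal U$ whose distinct elements satisfy $\hat d>(C_1+2)\varepsilon$. Assign to each $\mathbf u\in\mathcal U$ a representative $\mathbf u'\in\mathcal N$ with $\hat d(\mathbf u,\mathbf u')\le(C_1+2)\varepsilon$.

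4. Let $\mathbf Q=\mathbf Z^3(\mathbf Z^4)^\top/T$. Let $\mathbf Q'$ agree with $\mathbf Q$ off the diagonal, with $Q'_{ii}=(\pi_i/T)\sum_k(Z^3_{ik})^2$. Among symmetric matrices with entries in $[-1,1]$, let $\widehat{\mathbf G}$ have least Frobenius norm subject to
$$|(\widehat{\mathbf G}\mathbf u)_i-(\mathbf Q\mathbf u')_i|\le C_2\varepsilon\quad\text{for all admissible }(i,J,s)\text{ and }\mathbf u\in\mathcal U,\tag3$$
$$|\widehat G_{ij}-Q'_{ij}|\le C_2\Big(\sqrt{\tfrac{\ell}{T\xi_{ij}}}+\tfrac{\ell}{T\xi_{ij}}\Big)\quad\text{for all }i,j.\tag4$$
If no such matrix exists, set $\widehat{\mathbf G}=0$.

5. Output $\widetilde\Sigma_{ij}=B_iB_j\widehat G_{ij}$.

The inputs are the data, the $p_i$ and $\eta$. The algorithm uses neither $q$ nor the sub-Gaussian norms. As written, it takes exponential time.

## 4. Estimation error

Let $\mathcal P(\boldsymbol\sigma)$ be the set of zero mean distributions with $\|x_i\|_{\psi_2}\le\sigma_i$ for all $i$. The dependence between coordinates is arbitrary.

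Order each class by decreasing $\sigma_i$, breaking ties arbitrarily. If $i$ is the $s$-th member of its class, put $\tau_i=s\bar p_i$. Thus $\tau_i$ is approximately the sampling effort spent on that class up to $i$. Our replacement for $\mathbf H/\sqrt T$ is the matrix $\mathbf R=(\sigma_i\sigma_je_{ij})$, where
$$e_{ij}=\min\Big\{1,\ \frac1{\sqrt{T\xi_{ij}}},\ \frac1{\sqrt{T\nu_{ij}}}+\frac1{(T\nu_{ij}|\tau_i-\tau_j|)^{1/4}}\Big\},\qquad \frac10=\infty.\tag5$$

**Theorem 1.** *For every distribution in $\mathcal P(\boldsymbol\sigma)$, all $p_i\in(0,1]$ and all $T\ge1$, with probability at least $1-1/\eta$,*
$$\|\widetilde{\mathbf\Sigma}-\mathbf\Sigma\|_q\le C\log^2(2nT\eta)\,\|\mathbf R\|_q\qquad\text{simultaneously for all }q\in[1,\infty].$$

**Theorem 2.** *For all $\boldsymbol\sigma,\mathbf p,T$ and $q\in[1,\infty]$,*
$$\frac{c\,\|\mathbf R\|_q}{(\log_22T)^{3/q}}\ \le\ \inf_{\mathbf M}\sup_{\mathcal P(\boldsymbol\sigma)}\mathbb E\|\mathbf M-\mathbf\Sigma\|_q\ \le\ C\log^2(2nT)\,\|\mathbf R\|_q,$$
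*where the infimum is over all estimators. The lower bound holds already for Gaussian distributions, even if the masks are observed.*

The second term in (5) replaces the factor $\xi_{ij}^{-1}$ in (1) by $\xi_{ij}^{-1/2}$. This is the rate of pairwise estimation, familiar from [7]. The third term gives the gain over pairwise estimation.

Theorem 1 has a larger logarithmic factor than (1), and it uses $\sigma_i\sigma_j$ in place of $\|x_ix_j\|_{\psi_1}$. If $\boldsymbol\sigma$ is known, the two guarantees can be combined. Let $\rho$ be the bound in Theorem 1. Output $\widehat{\mathbf\Sigma}$ if $\|\widehat{\mathbf\Sigma}-\widetilde{\mathbf\Sigma}\|_q\le2\rho$, and $\widetilde{\mathbf\Sigma}$ otherwise. On the event of Theorem 1, the triangle inequality bounds the error by $\min\{3\rho,\|\widehat{\mathbf\Sigma}-\mathbf\Sigma\|_q\}$.

**The uniform case.** Let $\sigma_i=1$ and $p_i=p$. Write $N=p^2T$, $\varphi=\min\{1,(pT)^{-1/2}\}$ and $\varepsilon_0=\min\{1,N^{-1/2}\}$. Then $e_{ii}=\varphi$, and $e_{ij}\asymp\varphi+\min\{\varepsilon_0,(N|i-j|)^{-1/4}\}$ for $i\ne j$. Summing gives, with constants depending on $q$,
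$$n^{-2/q}\|\mathbf R\|_q\asymp\varphi+\begin{cases}\min\{\varepsilon_0,(Nn)^{-1/4}\},&q<4,\\[2pt] \varepsilon_0\min\{1,\max(N,N^{-1})/n\}^{1/q},&q>4.\end{cases}$$
The rate therefore changes form at $q=4$. For every finite $q$, it reaches $\varphi$ once $n$ is large enough, and for $q<4$ it suffices that $n\ge T$. In that regime sub-sampling multiplies the required sample size by $1/p$, up to logarithms, whereas (2) gives $1/p^2$.

We can also sharpen the effective rank part of the theorem in [1], which gives order $\sigma^2\operatorname{tr}(\mathbf\Sigma)/(\hat p^2\sqrt T)$ up to logarithms. Here $\hat p=\min_ip_i$, and $\operatorname{tr}(\mathbf\Sigma)=\mathrm r(\mathbf\Sigma)\|\mathbf\Sigma\|$ by the definition of the effective rank.

**Corollary 1.** *Suppose $\|x_i\|_{\psi_2}\le\sigma\sqrt{\Sigma_{ii}}$. Discard observations at random so that all probabilities equal $\hat p$, and run Algorithm 1. With probability at least $1-1/\eta$, for all $q\ge2$,*
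$$\|\widetilde{\mathbf\Sigma}-\mathbf\Sigma\|_q\le C\sigma^2\ell^2\min\Big\{\frac{\operatorname{tr}\mathbf\Sigma}{\hat p\sqrt T},\ \frac{\operatorname{tr}\mathbf\Sigma}{\sqrt{\hat pT}}+\frac{\|\operatorname{diag}\mathbf\Sigma\|_{4/3}}{(\hat p^2T)^{1/4}}\Big\}.$$

*Proof.* Order the variances decreasingly and use $\|\mathbf R\|_q\le\|\mathbf R\|_2$. The first bound follows from $e_{ij}^2\le1/(\hat p^2T)$. For the second, $e_{ii}^2\le1/(\hat pT)$, and $e_{ij}^2\le2/(\hat pT)+3(\hat p^2T|i-j|)^{-1/2}$ for $i\ne j$. Apply the Hardy–Littlewood inequality $\sum_{i\ne j}w_iw_j|i-j|^{-1/2}\le C\|\mathbf w\|_{4/3}^2$ [20, Theorem 381] with $w_i=\Sigma_{ii}$. ∎

## 5. Active covariance estimation

An *adaptive design with budget $m$* chooses the probabilities for each sample from the past observations, subject to $\sum_ip_i^{(k)}\le m$. The algorithm of [1] is an example. For unit scales we determine the best performance of such designs up to constants.

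**Theorem 3.** *Let $\sigma_i=1$, $1\le q\le2$, $0<m\le n$ and $p=m/n$. Put*
$$\Psi=\min\big\{1,\ (p^2T)^{-1/2},\ (pT)^{-1/2}+(np^2T)^{-1/4}\big\}.$$

1. *With $p_i=p$, an estimator computable by semidefinite programming satisfies $\mathbb E\|\mathbf M-\mathbf\Sigma\|_q\le Cn^{2/q}\Psi$ on $\mathcal P(\mathbf 1)$.*
2. *Every adaptive design with budget $m$ and every estimator satisfy $\sup_{\mathcal P(\mathbf 1)}\mathbb E\|\mathbf M-\mathbf\Sigma\|_q\ge cn^{2/q}\Psi$.*

The number of samples needed for a small average error $\varepsilon$ per entry is thus
$$T\asymp\frac n{m\varepsilon^2}+\frac{n\min(n,\varepsilon^{-2})}{m^2\varepsilon^2}.$$
Once $m\ge\varepsilon^{-2}$, the total number of measurements is $mT\asymp n/\varepsilon^2$, the same as with complete samples. By (2), the weighted estimator needs a factor of order $n/m$ more measurements to reach root mean square error $\varepsilon$.

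## 6. Proofs

We use the following standard bounds [18, 19] for a sum of $K$ independent centered variables. Each holds with probability at least $1-2e^{-t}$.

- If the terms are bounded by $b$ and have total variance $v$, the sum has modulus at most $C(\sqrt{vt}+bt)$ (Bernstein).
- If their $\psi_1$ norms are at most $b$, the bound is $Cb(\sqrt{Kt}+t)$.
- If their $\psi_2$ norms are $b_k$, the bound is $C(t\sum_kb_k^2)^{1/2}$.

### 6.1 Proof of Theorem 1

Condition first on the complete data and on $\delta^0$. Then $\mathbf Z\in[-1,1]^{n\times T}$ is fixed, and $\mathbf Z^1,\dots,\mathbf Z^4$ are independent with mean $\mathbf Z$. Define
$$\mathbf G=\mathbf Z\mathbf Z^\top/T,\qquad \mathbf f(\mathbf u)=\mathbf Z^\top\mathbf u\in[-1,1]^T,\qquad d(\mathbf u,\mathbf v)=\|\mathbf f(\mathbf u)-\mathbf f(\mathbf v)\|/\sqrt T.$$
Every admissible triple satisfies
$$\frac{\ell^2}{T\pi_*}\le\varepsilon^2,\qquad \frac{\ell^4}{T\pi_*\kappa}\le\varepsilon^4\le\varepsilon^2.\tag6$$

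**Lemma 2.** *For an admissible triple, with probability at least $1-e^{-4\ell}$, we have $|\hat d-d|\le C_1\varepsilon$ on $\mathcal U\times\mathcal U$.*

*Proof.* Fix $\mathbf u$, $k$ and $a\in\{1,2\}$. The variable $\zeta=\sum_ju_j(Z^a_{jk}-Z_{jk})$ is a sum of independent centered terms bounded by $1/\kappa$, with total variance at most $1/\kappa$. Bernstein's inequality gives
$$\mathbb P(|\zeta|>z)\le2\exp\Big(-\frac{\kappa z^2}{2+2z/3}\Big).\tag7$$
Let $b=2+3\ell/\kappa$. Since $|f_k(\mathbf u)|\le1$, we have
$$|f^a_k(\mathbf u)-f_k(\mathbf u)|\le\min(|\zeta|,b+1).\tag8$$
Clipping changes $f_k(\mathbf u)+\zeta$ by at most $|\zeta|$, and only when $|\zeta|>b-1$. By (7), that event has probability at most $2e^{-\ell}\le1/T$. Cauchy–Schwarz and (6) give
$$|\mathbb Ef^a_k(\mathbf u)-f_k(\mathbf u)|\le(\kappa T)^{-1/2}\le\varepsilon.$$

Write $f^a_k(\mathbf u)-f^a_k(\mathbf v)=g_k+\alpha^a_k$, where $g_k$ is the mean, and let $\bar d=\|\mathbf g\|/\sqrt T$. Then $|\bar d-d(\mathbf u,\mathbf v)|\le2\varepsilon$. The $\alpha^a_k$ are independent and centered, with variance at most $4/\kappa$ by (8). The statistic $D=T^{-1}\sum_k(g_k+\alpha^1_k)(g_k+\alpha^2_k)$ satisfies
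$$D-\bar d^{\,2}=\frac1T\sum_k\big[g_k(\alpha^1_k+\alpha^2_k)+\alpha^1_k\alpha^2_k\big].$$

If $\kappa\ge\ell$, then $b\le5$. Hence (7) and (8) give $\|\alpha^a_k\|_{\psi_2}\le C/\sqrt\kappa$, and so $\|\alpha^1_k\alpha^2_k\|_{\psi_1}\le C/\kappa$. If $\kappa<\ell$, then the $k$-th summand is bounded by $C\ell^2/\kappa^2$ and has variance at most $8g_k^2/\kappa+16/\kappa^2$. In both cases, with probability at least $1-4e^{-t}$,
$$|D-\bar d^{\,2}|\le C\Big[\bar d\sqrt{\frac t{\kappa T}}+\frac1\kappa\sqrt{\frac tT}+\frac t{\kappa T}+\frac{\ell^2t}{\kappa^2T}\Big].$$

There are at most $(2n)^{2s}\le e^{2s\ell}$ pairs $(\mathbf u,\mathbf v)$, so we take $t=7s\ell=7\kappa\ell/\pi$. By (6), the right side is at most $C(\bar d\varepsilon+\varepsilon^2)$. Finally,
$$|\hat d-\bar d|\le\min\big\{|D-\bar d^{\,2}|/\bar d,\ |D-\bar d^{\,2}|^{1/2}\big\}\le C\varepsilon,$$
using the first term when $\bar d\ge\varepsilon$ and the second otherwise. ∎

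**Lemma 3.** *For a suitable $C_2$, with probability at least $1-e^{-\ell}$, the matrix $\mathbf G$ satisfies (3) and (4).*

*Proof.* Each $Q'_{ij}$ has mean $G_{ij}$. It is a sum of independent terms bounded by $C/(T\xi_{ij})$, with total variance at most $C/(T\xi_{ij})$. So each inequality in (4) fails with probability at most $e^{-4\ell}$.

Now fix an admissible triple, and condition on $\mathbf Z^1,\mathbf Z^2$ in the event of Lemma 2. Since $|Z_{ik}|\le1$, Cauchy–Schwarz gives
$$|(\mathbf G\mathbf u)_i-(\mathbf G\mathbf u')_i|\le d(\mathbf u,\mathbf u')\le(2C_1+2)\varepsilon.\tag9$$

*Size of $\mathcal N$.* The vector $\mathbf f(\mathbf u)/\sqrt T$ is the mean of a random signed row of $\mathbf Z/\sqrt T$, and these rows have norm at most one. The average of $r=\lceil\varepsilon^{-2}\rceil$ independent draws has mean squared distance at most $1/r$ from it. Hence every $\mathbf f(\mathbf u)/\sqrt T$ lies within $\varepsilon$ of one of $(2n)^r$ fixed points. Distinct elements of $\mathcal N$ have $d>2\varepsilon$, so they cannot share such a point. Therefore
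$$\log|\mathcal N|\le2\ell/\varepsilon^2.$$

*Error at the representatives.* Let $\bar{\mathbf Q}=\mathbf Z^3\mathbf Z^\top/T$. By Bernstein's inequality and (6), with probability at least $1-e^{-4\ell}$,
$$\max_j|\bar Q_{ij}-G_{ij}|\le C\varepsilon,\qquad \sum_k\delta^3_{ik}\le CT\pi_i.\tag{10}$$
Condition also on $\mathbf Z^3$ in this event. For $\mathbf u'\in\mathcal N$,
$$((\mathbf Q-\bar{\mathbf Q})\mathbf u')_i=\frac1T\sum_{j,k}u'_jZ^3_{ik}(Z^4_{jk}-Z_{jk}).$$
The terms are independent, centered and bounded by $1/(T\pi_i\kappa)$. By (10), their total variance is at most $C/(T\pi_i\kappa)$. Take $t=7\ell/\varepsilon^2$, so that $t/(T\pi_i\kappa)\le7\varepsilon^2$ by (6). Bernstein's inequality then bounds all $|\mathcal N|$ sums by $C\varepsilon$, with probability at least $1-e^{-4\ell}$.

Together with (9), (10) and $\|\mathbf u'\|_1=1$, this proves (3) for the triple. There are at most $n^2$ triples, and $4n^2e^{-4\ell}\le e^{-\ell}$. ∎

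**From signed averages to entries.** Work on the event of Lemma 3 and put $\mathbf\Delta=\widehat{\mathbf G}-\mathbf G$. Both matrices satisfy the constraints, and $|\Delta_{ij}|\le2$. Thus (4) gives
$$|\Delta_{ij}|\le C\ell\min\{1,(T\xi_{ij})^{-1/2}\}.\tag{11}$$
In (3), choose $\mathbf u$ to match the positions and signs of the $s$ entries of $(\Delta_{ij})_{j\in J}$ that are largest in modulus. This shows that
$$\text{the $s$-th largest of }(|\Delta_{ij}|)_{j\in J}\text{ is at most }C\varepsilon(i,J,s).\tag{12}$$
For inadmissible triples, (12) follows from $|\Delta_{ij}|\le2$.

Fix $i$ and $J$. List the indices $j\in J\setminus\{i\}$ with $\tau_j\ge\tau_i$ as $j_1,j_2,\dots$, in increasing order of $\tau_j$. Then $\sigma_{j_s}$ is nonincreasing, and $\tau_{j_s}-\tau_i\le s\bar p_J$. Probabilities within a class differ by at most a factor of two. So (11) and (12) show that the $s$-th largest of $|\Delta_{ij_1}|,|\Delta_{ij_2}|,\dots$ is at most $C\ell e_{ij_s}$. For finite $q$, the rearrangement inequality yields
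$$\sum_s\sigma_{j_s}^q|\Delta_{ij_s}|^q\le(C\ell)^q\sum_s\sigma_{j_s}^qe_{ij_s}^q.$$
Multiply by $\sigma_i^q$ and sum over $i$ and $J$. Every unordered pair of distinct indices occurs, $\mathbf\Delta$ is symmetric, and (11) handles the diagonal. Hence
$$\|(\sigma_i\sigma_j\Delta_{ij})\|_q\le C\ell\|\mathbf R\|_q.\tag{13}$$
The constant does not depend on $q$, so (13) also holds for $q=\infty$.

**Removing the conditioning.** Let $\mathbf S=T^{-1}\sum_k\mathbf x^{(k)}\mathbf x^{(k)\top}$. Each of the following events has probability at least $1-e^{-\ell}$.

- (a) $|x_i^{(k)}|\le\sigma_i\sqrt{2\ell}$ for all $i,k$. This follows from the sub-Gaussian tail bound.
- (b) $|S_{ij}-\Sigma_{ij}|\le C\ell\sigma_i\sigma_j/\sqrt T$ for all $i,j$. This follows from $\|x_ix_j\|_{\psi_1}\le\sigma_i\sigma_j$.
- (c) For every $i$, fewer than $2\ell/\pi_i$ samples have $|x_i^{(k)}|>B_i$. Otherwise $\delta^0$ misses the $\lceil2\ell/\pi_i\rceil$ largest ones, which has probability at most $e^{-2\ell}$ for each $i$.

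On (a) and (c), we have $B_iB_j\le2\ell\sigma_i\sigma_j$ and
$$|B_iB_jG_{ij}-S_{ij}|\le2\ell\sigma_i\sigma_j\min\{1,40\ell/(T\nu_{ij})\}.$$
Since $e_{ij}\ge\min\{1,(T\nu_{ij})^{-1/2}\}\ge T^{-1/2}$, adding (b) gives $|B_iB_jG_{ij}-\Sigma_{ij}|\le C\ell^2R_{ij}$. Combining this with (13) proves the theorem, because the total failure probability is at most $4e^{-\ell}\le1/\eta$. ∎

### 6.2 Proof of Theorem 2

For the upper bound, take $\eta=2T$ and clip $\widetilde\Sigma_{ij}$ to $[-\sigma_i\sigma_j,\sigma_i\sigma_j]$, which contains $\Sigma_{ij}$. Since $e_{ij}\ge T^{-1/2}$, the failure event of Theorem 1 contributes at most $\|\mathbf R\|_q$ to the risk.

For the lower bound, reveal the masks and let $\mathcal R$ be the worst-case risk of an estimator $\mathbf M$. Under any prior, Jensen's inequality gives
$$\mathcal R\ge\big\|(\mathbb E|M_{ij}-\Sigma_{ij}|)_{ij}\big\|_q.\tag{14}$$
Suppose the prior contains an independent uniform sign whose reversal changes $\Sigma_{ij}$ by at least $\lambda$. Let $\mathrm{KL}$ be the divergence between the two laws of the data, averaged over the prior. The two-point bound, Pinsker's inequality and Jensen's inequality give
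$$\mathbb E|M_{ij}-\Sigma_{ij}|\ge\tfrac\lambda2\big(1-\sqrt{\mathrm{KL}/2}\big).\tag{15}$$

We take $x_i=\sigma_iw_i/4$, where $\mathbf w$ is centered Gaussian with covariance $\mathbf\Gamma$ and $\Gamma_{ii}\le4$. Such a distribution lies in $\mathcal P(\boldsymbol\sigma)$. Below, the variables $g,g_a,\gamma_i$ are independent standard Gaussians, and the parameters $\theta$ are independent uniform signs.

**First prior.** Put $\varphi_i=\min\{1,(Tp_i)^{-1/2}\}$ and
$$w_i=(1+\theta_i\varphi_i/2)g+\gamma_i.$$
Reversing $\theta_i$ changes every $\Gamma_{ij}$ by at least $\varphi_i/2$. Even if $g$ is revealed, the divergence is $Tp_i\varphi_i^2/2\le1/2$. So (15) gives
$$\mathbb E|M_{ij}-\Sigma_{ij}|\ge c\sigma_i\sigma_j\max(\varphi_i,\varphi_j)\quad\text{for all }i,j.\tag{16}$$

**Blocks.** Let $A,B$ be disjoint index sets. Split $B$ as evenly as possible into groups $B_1,\dots,B_r$, possibly empty, and let $rh^2\le1$. A *block* is defined by
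$$w_j=g_a+\gamma_j\quad(j\in B_a),\qquad w_i=h\sum_{a=1}^r\theta_{ia}g_a+\gamma_i\quad(i\in A).$$
Disjoint blocks use independent variables, and $w_i=\gamma_i$ outside all blocks. Reversing $\theta_{ia}$ changes $\Gamma_{ij}$ by $\pm2h$ for $j\in B_a$, and by $\pm2h^2$ for $j\in A\setminus\{i\}$. Apart from the symmetric entries, nothing else changes.

If $\mathbf\Gamma,\mathbf\Gamma'\succeq\mathbf I$, the sum of the two divergences between the corresponding centered Gaussians is
$$\tfrac12\|\mathbf\Gamma^{-1/2}(\mathbf\Gamma-\mathbf\Gamma')\mathbf\Gamma'^{-1/2}\|_2^2\le\tfrac12\|\mathbf\Gamma-\mathbf\Gamma'\|_2^2.$$
Apply this to the observed principal submatrices and average over the mask. The divergence per sample caused by reversing $\theta_{ia}$ is at most
$$4p_i\Big(h^2\sum_{j\in B_a}p_j+h^4\sum_{j\in A}p_j\Big).\tag{17}$$

**Second family of priors.** Fix classes $I,J$, possibly equal, with $\bar p_I\le\bar p_J$. Fix $\varepsilon\in(0,1]$ with $T\bar p_I\bar p_J\varepsilon^2\le1$. Put $L=1/(T\bar p_I\varepsilon^4)$, and note that $L\ge\bar p_J$.

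Partition the real line into intervals of length $2L$, with a uniform random shift. Independently label each index "row" or "column" by a fair coin. In each interval form a block with $h=\varepsilon/16$ and $r=\lceil\varepsilon^{-2}\rceil$. Its set $A$ consists of the row indices of $I$ whose $\tau$ lies in the interval, and its set $B$ of the column indices of $J$ whose $\tau$ lies there.

Then $\bar p_I|A|\le3L$, $\bar p_J|B|\le3L$ and $|B_a|\le\varepsilon^2|B|+1$. By (17), the divergence for $T$ samples is at most
$$\tfrac1{16}\big(T\bar p_I\varepsilon^4\,\bar p_J|B|+T\bar p_I\bar p_J\varepsilon^2+T\bar p_I\varepsilon^4\,\bar p_I|A|\big)\le\tfrac7{16}.$$
A pair of distinct indices $i\in I$, $j\in J$ with $|\tau_i-\tau_j|\le L$ belongs to $A\times B$ for some block with probability at least $1/8$. Applying (15) conditionally on the shift and labels gives, for all such pairs and their transposes,
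$$\mathbb E|M_{ij}-\Sigma_{ij}|\ge c\sigma_i\sigma_j\varepsilon.\tag{18}$$

**Covering all entries.** If $e_{ij}\le2\max(\varphi_i,\varphi_j)$, then (16) gives the lower bound $cR_{ij}$. This includes the diagonal.

For any other pair, (5) implies
$$\nu_{ij}>4/T,\qquad e_{ij}>2/\sqrt T,\qquad e_{ij}/2\le(T\nu_{ij}|\tau_i-\tau_j|)^{-1/4}.$$
Assume by symmetry that $\bar p_i\le\bar p_j$. Let $I,J$ be the classes of $i,j$, and let $\varepsilon$ be the power of two in $(e_{ij}/4,e_{ij}/2]$. Then $T\bar p_I\bar p_J\varepsilon^2\le1$ and $|\tau_i-\tau_j|\le L$. So (18) gives the lower bound $cR_{ij}$.

At most $(\log_22T)^3$ choices of $(I,J,\varepsilon)$ occur. By (14), the entries of $\mathbf R$ covered by any one prior have $\ell_q$ norm at most $C\mathcal R$. Summing $q$-th powers, or taking the maximum when $q=\infty$, gives $\|\mathbf R\|_q\le C(\log_22T)^{3/q}\mathcal R$. ∎

### 6.3 Proof of Theorem 3

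**Upper bound.** By Hölder's inequality it suffices to treat $q=2$. The estimators $0$ and $\widehat{\mathbf\Sigma}$ attain the first two terms of $\Psi$. We construct one that attains the third.

Let $\mathcal K$ be the set of matrices $(\langle\mathbf a_i,\mathbf b_j\rangle)_{ij}$ formed from vectors in the unit ball of a Hilbert space. It is compact and convex, and Frobenius projection onto it is a semidefinite program. Grothendieck's inequality [18] states that, for $\mathbf A\in\mathcal K$,
$$|\langle\mathbf A,\mathbf W\rangle|\le2\|\mathbf W\|_{\infty\to1},\qquad \|\mathbf W\|_{\infty\to1}=\max_{\mathbf s,\mathbf t\in\{\pm1\}^n}\mathbf s^\top\mathbf W\mathbf t.$$

Put $x_i^{[0]}=x_i1\{|x_i|\le1\}$ and $x_i^{[a]}=x_i1\{2^{a-1}<|x_i|\le2^a\}$ for $a\ge1$. Since $\mathbb Ex_i^6\le6$,
$$\mathbb E(x_i^{[a]})^2\le96\cdot16^{-a},\qquad \mathbb E(x_i^{[a]})^4\le24\cdot4^{-a}.$$
Thus $\mathbf\Sigma=\sum_{a,b}\mathbf\Sigma^{ab}$, where $\mathbf\Sigma^{ab}=\mathbb E\,\mathbf x^{[a]}\mathbf x^{[b]\top}$ lies in $\rho_{ab}\mathcal K$ with $\rho_{ab}=96\cdot4^{-a-b}$.

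Fix $a,b$, and let $\mathbf U,\mathbf V$ be the $n\times T$ data matrices of $\mathbf x^{[a]},\mathbf x^{[b]}$. With the masks of Lemma 1, whose common mean is $\pi\ge p/10$, define
$$\mathbf E_1=((\delta^1_{ik}/\pi-1)U_{ik}),\qquad \mathbf E_2=((\delta^2_{ik}/\pi-1)V_{ik}).$$
Let $\mathbf M^{ab}$ be the projection onto $\rho_{ab}\mathcal K$ of the observable matrix
$$(\mathbf U+\mathbf E_1)(\mathbf V+\mathbf E_2)^\top/T=\mathbf\Sigma^{ab}+\mathbf L+\mathbf W,$$
where $\mathbf W=\mathbf E_1\mathbf E_2^\top/T$ and $\mathbf L=(\mathbf U\mathbf V^\top+\mathbf E_1\mathbf V^\top+\mathbf U\mathbf E_2^\top)/T-\mathbf\Sigma^{ab}$. The estimator is $\mathbf M=\sum_{a,b}\mathbf M^{ab}$. Only the levels present in the observations contribute.

With $\mathbf\Delta=\mathbf M^{ab}-\mathbf\Sigma^{ab}$, the projection inequality reads $\|\mathbf\Delta\|_2^2\le\langle\mathbf\Delta,\mathbf L+\mathbf W\rangle$. Therefore
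$$\|\mathbf\Delta\|_2^2\le\|\mathbf L\|_2^2+8\rho_{ab}\|\mathbf W\|_{\infty\to1}.\tag{19}$$
Each $L_{ij}$ is an average of independent centered terms. The fourth moment bounds give $\mathbb EL_{ij}^2\le C2^{-a-b}/(pT)$.

To bound $\mathbf W$, let $\mathbf z_1,\dots,\mathbf z_n$ be independent centered vectors with covariances at most $v\mathbf I$, and let $F$ be a bounded set. Symmetrization and contraction [19, Chapter 11] give
$$\mathbb E\sup_{\mathbf f\in F}\sum_i|\langle\mathbf z_i,\mathbf f\rangle|\le n\sqrt v\,\sup_{\mathbf f\in F}\|\mathbf f\|+2\,\mathbb E\sup_{\mathbf f\in F}\Big\langle\sum_i\omega_i\mathbf z_i,\mathbf f\Big\rangle,\tag{20}$$
where the $\omega_i$ are independent uniform signs.

Given the complete data, the rows of $\mathbf E_1$ and $\mathbf E_2$ satisfy these conditions with $v_1=4^a/\pi$ and $v_2=4^b/\pi$. Applying (20) to the rows of $\mathbf E_2$, with $F$ the unit ball, gives
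$$\mathbb E\max_{\mathbf t\in\{\pm1\}^n}\|\mathbf E_2^\top\mathbf t\|\le\sqrt{v_2}\,(n+2\sqrt{nT}).$$
Next condition on $\mathbf E_2$ and apply (20) to the rows of $\mathbf E_1$, with $F=\{\mathbf E_2^\top\mathbf t:\mathbf t\in\{\pm1\}^n\}$. The last supremum in (20) is then a sum of $n$ absolute inner products, each with second moment at most $nTv_1v_2$ after averaging over $\mathbf E_2$. Hence
$$\mathbb E\|\mathbf W\|_{\infty\to1}\le\frac{2^{a+b}}{\pi T}\big(n^2+4n\sqrt{nT}\big).$$
Substituting in (19),
$$\mathbb E\|\mathbf M^{ab}-\mathbf\Sigma^{ab}\|_2^2\le C2^{-a-b}n^2\Big(\frac1{pT}+\frac1{p\sqrt{nT}}\Big).$$
Taking square roots and summing over $a,b$ proves part 1.

**Lower bound.** By the chain rule, the divergence under an adaptive design is the expected sum of the divergences per sample. We average (15) over the signs, using concavity of the square root.

Use the first prior with every $\varphi_i$ equal to $\varphi=\min\{1,(pT)^{-1/2}\}$. The divergence averaged over $i$ is at most $Tm\varphi^2/(2n)\le1/2$. So $\mathbb E\|\mathbf M-\mathbf\Sigma\|_1\ge cn^2\varphi$.

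Next let $N=p^2T$, $\varepsilon=\min\{1,N^{-1/2},(Nn)^{-1/4}\}$ and $n'=\lfloor n/2\rfloor$. Use one block with $|A|=|B|=n'$, $r=\min(n',\lceil\varepsilon^{-2}\rceil)$ and $h=\varepsilon/16$. The sum of (17) over $(i,a)$ is at most $4m^2(h^2+rh^4)\le8m^2h^2$. The average divergence is therefore at most
$$\frac{8Tm^2h^2}{n'r}\le\frac{24Nn\varepsilon^2}{256\,r}\le\frac12.$$
The last step uses $N\varepsilon^2\le1$ if $r=n'$, and $Nn\varepsilon^4\le1$ otherwise. Each of the $n'r$ signs controls its own set of at least $n'/(2r)$ entries of $A\times B$. So $\mathbb E\|\mathbf M-\mathbf\Sigma\|_1\ge cn^2\varepsilon$.

Part 2 follows from $\Psi\le\varphi+\varepsilon$ and $\|\cdot\|_q\ge n^{2/q-2}\|\cdot\|_1$. ∎

## 7. Conclusion

Under the assumptions of [1], the matrix $\mathbf R$ determines the minimax error in every entry-wise $\ell_q$ norm, up to logarithmic factors. In high dimension this error can be polynomially smaller than that of inverse probability weighting, with no structural assumption on $\mathbf\Sigma$. For unit scales and $q\le2$, the rate is exact up to constants, is attained by semidefinite programming, and cannot be improved by adaptive sampling. We leave open the exact logarithmic factors in Theorem 2, and whether its rate can be attained in polynomial time in general.

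## References

[1] E. Pavez and A. Ortega, "Active covariance estimation by random sub-sampling of variables," arXiv:1804.01620, 2018.

[2] E. Pavez and A. Ortega, "Covariance matrix estimation with non uniform and data dependent missing observations," arXiv:1910.00667.

[3] K. Lounici, "High-dimensional covariance matrix estimation with missing observations," *Bernoulli*, 2014.

[4] K. Lounici and G. Pacreau, "Robust covariance estimation with missing values and cell-wise contamination," arXiv:2306.00752.

[5] P. Abdalla, "Covariance estimation under missing observations and $L_4$–$L_2$ moment equivalence," *Electron. J. Stat.*, 2024.

[6] T. T. Cai and A. Zhang, "Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data," *J. Multivariate Anal.*, 2016.

[7] M. Kolar and E. P. Xing, "Consistent covariance selection from data with missing values," *ICML*, 2012.

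[8] S. Park, X. Wang and J. Lim, "Estimating high-dimensional covariance and precision matrices under general missing dependence," arXiv:2006.04632.

[9] S. Cao, P. Liang and G. Valiant, "One-sided matrix completion from two observations per row," *ICML*, 2023.

[10] H. R. Zhang, Z. Zhang, H. L. Nguyen and G. Lan, "One-sided matrix completion from ultra-sparse samples," arXiv:2601.12213.

[11] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'analyse fonctionnelle*, 1980–81.

[12] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, 1985.

[13] Y. Zhang, E. Levina and J. Zhu, "Estimating network edge probabilities by neighbourhood smoothing," *Biometrika*, 2017.

[14] E. J. Candès, X. Li, Y. Ma and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

[15] N. Srebro and A. Shraibman, "Rank, trace-norm and max-norm," *COLT*, 2005.

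[16] O. Guédon and R. Vershynin, "Community detection in sparse networks via Grothendieck's inequality," *Probab. Theory Related Fields*, 2016.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[19] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[20] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.
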